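\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Mult}{\operatorname{Mult}}
\begin{document}
\title{Logarithmic laws for diversity under purely competitive dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much diversity survives under the purely competitive dynamics of Veller and Rajpaul, in which the whole population is paired off in each period and only the winners reproduce. The game has any fixed number of types, positive payoffs and no ties. Diversity is the probability that two randomly chosen agents differ in type. In an infinite population without mutations we show that, for almost every initial state, the diversity summed over the first $T$ periods is $O(\log T)$, and is of exactly this order if no type is dominant. A single type therefore makes up nearly the whole population in all but logarithmically many periods. We then consider a population of size $N$ with mutation rate $\mu\le1/2$, and show that its mean long-run diversity is at most a game-dependent constant times $[\log(2+N\mu)+\log\log N]/\log N$. A nine-type game attains this order whenever $N\mu\ge(\log N)^6$. Consequently, diversity vanishes in every such game as $N\to\infty$ if, and only if, the number $N\mu$ of mutants per period is at most $N^{o(1)}$.
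\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

When every type in a population is beaten by some other type, none can take over for good. This observation underlies the view that intransitive competition maintains diversity. In continuous-time models of zero-sum competition, many types can indeed coexist \cite{AkinLosert,Allesina}.

Veller and Rajpaul \cite{VR} introduced a model of this kind with separate generations. In their `purely competitive' dynamics all agents are paired at random, and each pair is replaced by two copies of its winner, which may then mutate. They analyzed an infinite population with three types. If no type is dominant and there are no mutations, the mixed fixed point is unstable, and they observed numerically that the population ends up passing from one nearly pure state to the next. They also found that a small mutation rate can restore coexistence. Finite populations, and contests that the stronger type always wins, were left for later study.

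Their findings raise two general questions. Is near-purity peculiar to three types, or does pure competition always lead to it? And how much mutation does a population of given size need in order to escape it? With three types, an orbit near the boundary of the simplex has nowhere to linger except at the vertices. With more types the boundary contains mixed fixed points, and the faces have complicated dynamics of their own.

Several earlier results bear on the first question. Without mutations, the update rule is a Volterra quadratic stochastic operator. Interior orbits that are not fixed approach the boundary \cite{AkinLosert,Gani}. Under a nondegeneracy condition they spend most of their time near fixed points, which may however be mixed \cite{Survey}. Geometrically growing residence times are familiar from attracting heteroclinic cycles \cite{Gaun}, and a similar slowing has been derived by mean-field methods in a random model with many species \cite{Bunin}. Closest to our work is that of Cheung and Piliouras \cite{CP19,CP20} on multiplicative weights learning in zero-sum games. For small step sizes and nondegenerate games, they prove that a dense set of initial states comes repeatedly close to pure profiles. For a randomized version of that rule, Bailey, Nagarajan and Piliouras \cite{BNP} prove concentration on pure profiles, without a rate.

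The second question has been studied for three types with overlapping generations \cite{Ifti,Mobilia,Yang}. In the symmetric zero-sum case, the crossover to coexistence occurs when the number of mutants per generation is of order one \cite{Ifti}, as it does in a neutral population \cite{KC}.

We treat both questions for every game with positive payoffs and no ties. Let $H$ be the probability that two randomly chosen agents differ in type. In an infinite population with no mutations and no dominant type, almost every orbit satisfies
\[
\sum_{t<T}H(\bp_t)\asymp\log T .
\]
The upper bound persists when the stronger type always wins. Our main result concerns a population of size $N$ with mutation rate $0<\mu\le1/2$, in which upsets have positive probability. Its stationary mean diversity satisfies
\[
\bar H\le C\,\frac{\log(2+N\mu)+\log\log N}{\log N},
\]
where $C$ depends only on the game. This order is attained by an explicit game throughout the range $N\mu\ge(\log N)^6$. No game, therefore, keeps a large population diverse unless the supply of mutants grows like a power of $N$, while in one game any power suffices.

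Our starting point is the behavior of volume in logarithmic coordinates. This tool goes back to Eshel and Akin \cite{EshelAkin}, and the idea of comparing volume expansion with the polynomial size of the accessible region is due to Cheung and Piliouras \cite{CP19}. In the present model the expansion rate turns out to be bounded below by a multiple of $H$ itself, which leads to the first law. Most of the work lies in carrying the argument to a finite population, where types go extinct and are reintroduced, and where mutation contracts volume.

Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:zero} treats the infinite population without mutations, and Sec.~\ref{sec:mu} the finite population with mutations. Sec.~\ref{sec:conc} reviews the results and notes what remains open.

\section{The model}\label{sec:model}
\subsection{Description of the dynamics}

We use the model of Ref.~\cite{VR}, with $n\ge2$ types and with every agent paired in every period. The payoffs $u_{ij}$ are positive, and $u_{ij}\ne u_{ji}$ for $i\neq j$. A type $i$ agent defeats a type $j$ agent with probability $(1+a_{ij})/2$, where
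\[
a_{ij}=\frac{u_{ij}^\theta-u_{ji}^\theta}{u_{ij}^\theta+u_{ji}^\theta},\qquad \theta>0 .
\]
Except in Sec.~\ref{sec:inf}, $\theta$ is finite. By a \emph{game} we thus mean a skew-symmetric matrix $\bA$ with
\begin{equation}\label{ab}
0<\alpha\le|a_{ij}|\le\beta<1\qquad(i\ne j).
\end{equation}
Type $i$ \emph{beats} type $j$ if $a_{ij}>0$, and is \emph{dominant} if it beats all other types. The letters $c$ and $C$, and the constants in $O(\cdot)$ terms within proofs, depend only on $n,\alpha,\beta$ and may change from line to line.

The population size $N=2M\ge4$ is even. In each period the agents are paired uniformly at random, and each pair is replaced by two offspring of the winner's type. Each offspring then mutates independently with probability $\mu\in[0,1/2]$, to one of the other $n-1$ types chosen uniformly. We write $\bX_t$ for the vector of type counts, $\bp_t=\bX_t/N$ for the population state, and $\bW_t$ for the counts among the $M$ winners of period $t$.

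For $N=\infty$, the state moves in the unit simplex $\Delta^n\subset\mathbb R^n$ according to $\bp_{t+1}=F(\bp_t)$, where
\begin{equation}\label{update}
F_i=(1-\epsilon)V_i+\frac{\epsilon}{n},\qquad V_i(\bp)=p_iD_i(\bp),\qquad D_i(\bp)=1+(\bA\bp)_i ,
\end{equation}
and $\epsilon=n\mu/(n-1)$.

\subsection{Diversity and its interpretation}

\begin{mydef}
The \emph{diversity} of a state is $H(\bp)=1-\sum_ip_i^2$. For finite $N$ and $\mu>0$, we write $\bar H(N,\mu)$ for the mean of $H(\bp_t)$ under the stationary distribution.
\end{mydef}

The stationary distribution is unique, since all transitions have positive probability. We have
\[
1-\max_ip_i\le H(\bp)\le2(1-\max_ip_i),
\]
so $H$ is small exactly when the population is nearly pure. In genetics $H$ is the heterozygosity. If the dynamics is read as social learning, $H$ is the share of encounters in which two different behaviors are compared. In a knock-out tournament with $2^t$ entrants drawn independently from $\bp_0$, the champion's type has law $V^t(\bp_0)$, and small $H$ means that this type is predictable.

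\section{The case of an infinite population without mutations}\label{sec:zero}
\subsection{Expansion of volume}

On the interior of $\Delta^n$, consider the measure
\[
d\lambda=\frac{dp_1\cdots dp_{n-1}}{p_1\cdots p_n}.
\]
It is Lebesgue measure in the coordinates $\log(p_i/p_n)$, $i<n$. Put $\kappa=\alpha^2/8$.

\begin{lem}\label{lem:vol}
For every measurable $f\ge0$,
\[
\int f(V(\bp))\,[1+\kappa H(\bp)]\,d\lambda\le\int f\,d\lambda .
\]
This remains true if $\beta=1$.
\end{lem}

\begin{proof}
In the interior we have $0<p_i\le D_i\le2$. The derivative of $V$ on $\mathbb R^n$ is $V'(\bp)=\operatorname{diag}(D_i)+\operatorname{diag}(p_i)\bA$. Expansion in principal minors gives $\det V'=J\prod_iD_i$, where
\[
J=\sum_{S\subseteq\{1,\dots,n\}}\det(\bA_S)\prod_{i\in S}\frac{p_i}{D_i}.
\]
The principal minors of a skew-symmetric matrix are nonnegative. Keeping the terms with $|S|=0$ and $|S|=2$, we find
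\[
J\ge1+\tfrac14\sum_{i<j}a_{ij}^2p_ip_j\ge1+\kappa H .
\]
Since $V$ is quadratic, $V(\bp)-V(\bq)=V'(\frac{\bp+\bq}{2})(\bp-\bq)$. Hence $V$ is injective on the interior. Since $V$ preserves the sum of the coordinates on all of $\mathbb R^n$, its Jacobian on the simplex equals $\det V'$. Its Jacobian with respect to $\lambda$ is therefore $\det V'\prod_i(p_i/V_i)=J$, and the claim follows by a change of variables.
\end{proof}

\subsection{Cumulative diversity}

Every diverse period expands volume by a definite factor, but only a polynomial volume can be reached in $T$ periods. This limits the number of diverse periods.

\begin{thm}\label{thm:log}
Let $N=\infty$ and $\mu=0$.
\begin{itemize}
\item[(a)] For every game and Lebesgue-almost every initial state,
\[
\limsup_{T\to\infty}\frac1{\log T}\sum_{t<T}H(\bp_t)\le\frac{9(n-1)}{\alpha^2}.
\]
\item[(b)] If no type is dominant, every interior initial state satisfies $\sum_{t<T}H(\bp_t)\ge c\log T$ for all large $T$.
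\end{itemize}
\end{thm}

\begin{proof}
(a) The set $\Omega_R=\{\bp:\min_ip_i\ge e^{-R}\}$ has $\lambda(\Omega_R)\le(2R)^{n-1}$. With $b=-\log(1-\beta)$, we have $V^T(\Omega_R)\subseteq\Omega_{R+bT}$. Applying Lemma~\ref{lem:vol} $T$ times gives
\begin{equation}\label{budget}
\int_{\Omega_R}\prod_{t<T}[1+\kappa H(\bp_t)]\,d\lambda(\bp_0)\le(2R+2bT)^{n-1}.
\end{equation}
Take $T=2^k$. By Markov's inequality, the product exceeds $k^2$ times the right side only on a set of measure at most $k^{-2}$. By the Borel--Cantelli lemma, almost every point of $\Omega_R$ lies in finitely many of these sets. Now take logarithms, and use $\log(1+\kappa H)\ge\alpha^2H/9$. Monotonicity of the sum handles the remaining $T$, and the sets $\Omega_R$ exhaust the interior.

(b) Say that $j$ \emph{rules} if $p_j\ge1-\alpha/4$. Some type $i$ beats $j$, and while $j$ rules,
\begin{equation}\label{invade}
D_i\ge1+\alpha(1-\alpha/4)-\alpha/4\ge1+\alpha/2 .
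\end{equation}
If $j$ rules throughout $[s,t)$, then $1\ge p_{i,0}(1-\beta)^s(1+\alpha/2)^{t-s}$. For large $s$ this forces $t<Cs$. A proportion at most doubles in one period, so different types cannot rule in consecutive periods. Each interval $[s,Cs]$ with $s$ large therefore contains a period with no ruler, and in that period $H\ge\alpha/4$.
\end{proof}

In particular, for any $\delta>0$, almost every orbit has $\max_ip_{i,t}\ge1-\delta$ in all but $O(\log T)$ of the first $T$ periods. A null set must be excluded in (a), since there may be interior fixed points.

\subsection{Contests that the stronger type always wins}\label{sec:inf}

Veller and Rajpaul ask whether the behavior they observed persists for $\theta=\infty$, that is, for $a_{ij}=\pm1$. Proportions can then decay doubly exponentially, so that \eqref{budget} no longer applies. Near-purity nevertheless survives.

\begin{thm}\label{thm:inf}
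Let $N=\infty$, $\mu=0$ and $|a_{ij}|=1$ for $i\ne j$. For almost every initial state, $\sum_{t<T}H(\bp_t)=O(\log T)$.
\end{thm}

\begin{proof}
Let $S$ be the smallest nonempty set of types whose members beat all non-members. By minimality, any member of $S$ is joined to any other by a chain in $S$ in which each type beats the next. Let $s_t$ be the total proportion outside $S$, and let $\bq_t$ be the normalized state within $S$. From \eqref{update},
\[
s_{t+1}=s_t^2,\qquad q_{i,t+1}=q_{i,t}\Big[1+\frac{1-s_t}{1+s_t}(\bA_S\bq_t)_i\Big].
\]
Since $H(\bp_t)\le H(\bq_t)+2s_t$, it suffices, by Fubini's theorem, to fix $s_0<1$ and treat almost every $\bq_0$. We may assume $|S|>1$. Lemma~\ref{lem:vol} then applies to every step, with $\alpha=(1-s_0)/(1+s_0)$.

Suppose $\min_iq_{i,0}\ge e^{-R}$, and put $m_i=\max_{t\le T}\log(1/q_{i,t})$. Proportions at most double, so the most common type $k$ at time $T$ has $m_k\le\log n+T\log2$. If $i$ beats $j$, then $q_{i,t+1}\ge q_{i,t}q_{j,t}$, so that $m_i\le R+Tm_j$. Following chains to $k$ gives $\max_im_i\le C(R+1)T^n$. The analogue of \eqref{budget} thus holds with a polynomial in $T$ on the right, and we conclude as before.
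\end{proof}

\section{The case of a finite population with mutations}\label{sec:mu}

We return to assumption \eqref{ab} and let $N$ be finite. Write $L=\log N$. Our main theorem holds from every initial state.

\begin{thm}\label{thm:main}
For every game, every $\mu\in[0,1/2]$, every initial distribution and every $T\ge L^2$,
\[
\frac1T\sum_{t<T}\E H(\bp_t)\le C\,\frac{\log(2+N\mu)+\log\log N}{\log N}.
\]
In particular, $\bar H(N,\mu)$ obeys this bound when $\mu>0$.
\end{thm}

The proof has three steps. We first find a discrete form of Lemma~\ref{lem:vol}, valid when every type present is numerous. We then show that the numerous types barely feel the rare types or the mutations. Finally we divide time into blocks of order $L$ periods, and within a block we follow each type only after its last visit to low numbers. A type then enters the calculation at most once per block, however often it dies out and reappears.

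\subsection{Stage-to-stage dynamics}

Given $\bX_t=\bx$, the winners satisfy
\begin{equation}\label{mom}
\E W_{i,t}=\frac{x_i}{2}\Big[1+\frac{(\bA\bx)_i}{N-1}\Big],\qquad \operatorname{Var}W_{i,t}\le Cx_i .
\end{equation}
The bracket lies in $[1-\beta,1+\beta]$ if $x_i\ge1$. For the variance, note that two given agents are paired together with probability $1/(N-1)$, and that the joint law of their partners' types is within $C/N$ of a product law. Their indicators of winning thus have covariance at most $C/N$. Given $\bW_t$, the count $X_{i,t+1}$ is a sum of independent indicators with mean $2(1-\epsilon)W_{i,t}+N\epsilon/n$. Hence, given $\bX_t$,
\begin{equation}\label{mom2}
\E X_{i,t+1}=NF_i(\bp_t)[1+O(1/N)],\qquad \operatorname{Var}X_{i,t+1}\le C\,\E X_{i,t+1}.
\end{equation}

The winners $\bW_t$ also form a Markov chain. Let $Q(\bw,\bv)$ be its transition probability when $\mu=0$, so that $Q(\bw,\cdot)$ is the law of the winners of the population $2\bw$. Put
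\[
\nu(\bw)=\prod_{i:\,w_i>0}\frac1{w_i},\qquad \rho(\bw)=1+\frac\kappa2H(\bw/M).
\]

\begin{lem}\label{lem:disc}
Let $\bv$ have support $S$, with $v_i\ge K\ge2$ for all $i\in S$. Then
\[
\sum_{\bw:\ \operatorname{supp}\bw=S}\nu(\bw)\rho(\bw)Q(\bw,\bv)\le(1+C/K)\,\nu(\bv).
\]
\end{lem}

\begin{proof}
Let $m=|S|$. The case $m=1$ is trivial. Otherwise we work on the face spanned by $S$, with its own measure $\lambda$. Let $\Mult_N(\bx|\bp)$ denote the multinomial probability. For $\bx$ with support $S$, Dirichlet's integral gives
\begin{equation}\label{dir}
\int\Mult_N(\bx|\bp)\,d\lambda=N\nu(\bx).
\end{equation}
After normalization, the integrand is the Dirichlet law with parameter $\bx$. Under this law $H$ has mean $\frac N{N+1}H(\bx/N)$, and $1/p_j$ has mean $(N-1)/(x_j-1)$ if $x_j\ge2$.

Let $\Pr_{\bp}$ refer to one round of play among $N$ agents whose types are drawn independently from $\bp$. We apply \eqref{dir} with $\bx=2\bw$, noting that $N\nu(2\bw)=2^{1-m}M\nu(\bw)$. This yields
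\begin{equation}\label{mix}
2^{1-m}M\sum_{\bw}\nu(\bw)\rho(\bw)Q(\bw,\bv)\le\int(1+\kappa H)\,{\Pr}_{\bp}[\bW=\bv,\ \text{all }X_j\text{ even}]\,d\lambda .
\end{equation}
Under $\Pr_{\bp}$ the pairs are independent, and a pair has winner $i$ and loser $j$ with probability $p_ip_j(1+a_{ij})$. So $\bW$ has law $\Mult_M(\cdot|V(\bp))$, and the losers are independent given the winners.

It remains to estimate the probability that all counts are even. Choose $k$ with $v_k\ge M/n$. An agent defeated by a type $k$ winner has type $j$ with probability
\[
r_j=p_j(1+a_{kj})/D_k\ge(1-\beta)V_j(\bp)/4 .
\]
Since $N$ is even, the indicator that all $X_j$ are even equals
\[
2^{1-m}\sum_{B\subseteq S\setminus\{k\}}(-1)^{\sum_{j\in B}X_j}.
\]
Given $\bW=\bv$, each term with $B\ne\emptyset$ has mean of modulus at most
\[
\Big|1-2\sum_{j\in B}r_j\Big|^{v_k}\le e^{-2v_k\min_jr_j}\le\frac CM\sum_{j\in S}\frac1{V_j(\bp)} .
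\]
By Lemma~\ref{lem:vol}, the right side of \eqref{mix} is therefore at most
\[
2^{1-m}\int\Mult_M(\bv|\bq)\Big[1+\frac CM\sum_{j\in S}\frac1{q_j}\Big]d\lambda(\bq)\le2^{1-m}M\nu(\bv)(1+C/K).\qedhere
\]
\end{proof}

\subsection{Rare types and mutants}

Set
\[
K=\lceil(2+N\mu)^2L^8\rceil,\qquad\gamma=(1-\beta)/4 .
\]
The bound in Thm.~\ref{thm:main} is of order $(\log K)/L$. It is trivial if $N$ is bounded or $K>N^{1/10}$. Until the end of its proof we therefore assume that $N$ is large and $K\le N^{1/10}$.

Let $k^*(\bw)$ be the most common type in $\bw$, with ties broken by index. For $k\in S$, let $\Pi_{S,k}\bw$ be obtained from $\bw$ by converting all agents of types outside $S$ to type $k$.

\begin{mydef}
The triple $(\bw,S,k)$ is \emph{admissible} if $w_i\ge K$ for $i\in S$, $w_i\le N^{1/4}$ for $i\notin S$, and $w_k\ge\gamma M/n$.
\end{mydef}

In an admissible triple, both $k$ and $k^*(\bw)$ belong to $S$.

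\begin{lem}\label{lem:tv}
Let $(\bw,S,k)$ be admissible. Given $\bW_t=\bw$, the law of $\Pi_{S,k^*(\bw)}\bW_{t+1}$ is within total variation distance $CL^{-4}$ of $Q(\Pi_{S,k}\bw,\cdot)$.
\end{lem}

\begin{proof}
Write $k^*=k^*(\bw)$ and $S'=S\setminus\{k^*\}$. It suffices to compare the laws of the winner counts of the types in $S'$, since these determine the projection.

Consider a population $\bx$ with $x_h\ge K$ for $h\in S$ and $x_{k^*}\ge N/(2n)$. We claim that changing one agent from type $j$ to type $j'$ changes the law of these counts by at most
\begin{equation}\label{one}
CN^{-1/2}+C\sum_{h\in\{j,j'\}\cap S}x_h^{-1/2}
\end{equation}
in total variation. Give the agent the same partner in both populations, and let $i$ be the partner's type. Condition on this partner and on the two outcomes of their contest. The winners among the other $N-2$ agents have the same law in both populations. To these is added one winner, whose type lies in $\{i,j,j'\}$.

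Adding a winner of a type outside $S'$ has no effect. To find the effect of adding one of type $h\in S'$, let $Y$ be the number of $h$--$k^*$ pairs among the $N-2$ agents. Condition on their pairing and on the outcomes of all other pairs. The count of type $h$ is then a constant plus a binomial variable with $Y$ trials, and the other counts in $S'$ are fixed. The success probability is bounded away from $0$ and $1$. By unimodality, a unit shift changes this law by its largest atom, which is at most $C(1+Y)^{-1/2}$.

Now reveal, one at a time, the partners of $r=\lfloor x_h/(8n)\rfloor$ as yet unpaired type $h$ agents. Each partner has type $k^*$ with conditional probability at least $1/(4n)$. So $Y$ dominates a binomial variable with these parameters, and $\E(1+Y)^{-1}\le4n/(r+1)\le C/x_h$. Adding a winner of type $h$ thus costs at most $Cx_h^{-1/2}$. The partner has type $i$ with probability at most $x_i/(N-1)$, and $\sum_i\sqrt{x_i}/(N-1)\le CN^{-1/2}$. This proves \eqref{one}.

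The population $\bX_{t+1}$ differs from $2\bw$ by its mutants. Their number has mean $N\mu$, and exceeds $K/2$ with probability at most $2N\mu/K$. If it does not, we undo the mutations one at a time, each at cost at most $CK^{-1/2}$. We then convert the at most $2nN^{1/4}$ agents outside $S$ to type $k$, each at cost at most $CN^{-1/2}$. All intermediate populations satisfy the hypotheses of \eqref{one}, and the last is $2\Pi_{S,k}\bw$. The total distance is at most $C(N\mu K^{-1/2}+N^{-1/4})\le CL^{-4}$.
\end{proof}

\begin{mydef}
A step from $\bW_t=\bw$ to $\bW_{t+1}=\bw'$ is \emph{regular} if:
\begin{itemize}
\item[(i)] $\gamma\le\max(w_i',K)/\max(w_i,K)\le\gamma^{-1}$ for every $i$;
\item[(ii)] for every admissible $(\bw,S,k)$, the point $\bz=\Pi_{S,k^*(\bw)}\bw'$ satisfies
\[
\Pr[\Pi_{S,k^*(\bw)}\bW_{t+1}=\bz\mid\bW_t=\bw]\le(1+1/L)\,Q(\Pi_{S,k}\bw,\bz).
\]
\end{itemize}
\end{mydef}

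From any state, a step is irregular with probability at most $CL^{-3}$. Indeed, if there are at most $K/2$ mutants, then $|X_{i,t+1}-2w_i|\le K/2$. By \eqref{mom} and Chebyshev's inequality, (i) then fails with probability at most $C/K$. For (ii), if two laws $\pi,\pi'$ are at distance $d$, the set where $\pi>(1+1/L)\pi'$ has $\pi$-measure at most $(L+1)d$. We apply this with Lemma~\ref{lem:tv} to each of the at most $n2^n$ pairs $(S,k)$.

\subsection{The upper bound}

We use blocks of $\tau=\lfloor L/(10\log\gamma^{-1})\rfloor$ steps, so that $\gamma^{-\tau}\le N^{1/10}$. Let $G$ be the event that all steps of a block are regular. Then $\Pr[G^c]\le CL^{-2}$.

\begin{lem}\label{lem:block}
For every $\bv$,
\[
\sum_{\bw}\nu(\bw)\,\E\Big[\mathbf 1_G\,\mathbf 1_{\{\bW_\tau=\bv\}}\prod_{t<\tau}\rho(\bW_t)\,\Big|\,\bW_0=\bw\Big]\le K^C\nu(\bv).
\]
\end{lem}

\begin{proof}
For a path in $G$, define the increasing sets
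\[
S_t=\{i:\ W_{i,s}\ge K\text{ for all }t\le s\le\tau\}\qquad(t<\tau),
\]
and let $S_\tau$ contain all types. Put $k_0=k^*(\bW_0)$ and $k_{t+1}=k^*(\bW_t)$. By (i), a type outside $S_t$ has $W_{i,t}\le K\gamma^{-\tau}\le N^{1/4}$, and $W_{k_t,t}\ge\gamma M/n$. Hence $(\bW_t,S_t,k_t)$ is admissible for $t<\tau$. Set
\[
\by_t=\Pi_{S_t,k_t}\bW_t,\qquad\bz_t=\Pi_{S_t,k_{t+1}}\bW_{t+1}.
\]
For $t<\tau$ both vectors have support $S_t$, with entries at least $K$ there. Moreover $\by_\tau=\bW_\tau$, and
\begin{equation}\label{entry}
\by_{t+1}-\bz_t=\sum_{i\in S_{t+1}\setminus S_t}W_{i,t+1}(\be_i-\be_{k_{t+1}}),
\end{equation}
where the $\be_i$ are the unit vectors. Each type $i$ in this sum has $\min(W_{i,t},W_{i,t+1})<K$, so $W_{i,t+1}\le K/\gamma$ by (i). It follows that
\begin{equation}\label{cost}
\nu(\bz_t)\le(K/\gamma)^{|S_{t+1}\setminus S_t|}\,\nu(\by_{t+1}).
\end{equation}
By the \emph{record} of the path we mean the sets $S_t$ together with the vectors \eqref{entry}. Each type enters at most once, so there are at most $[n(\tau+1)(1+K/\gamma)]^n\le K^C$ records.

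Fix a record, and a sequence $\by_0,\dots,\by_\tau$ that can occur with it. These determine the $\bz_t$. The sets $S_t$ were defined by looking ahead, but from now on they are fixed. Let $E_t$ be the event that $(\bW_t,S_t,k_t)$ is admissible, that step $t$ is regular, and that
\[
\Pi_{S_t,k_t}\bW_t=\by_t,\qquad\Pi_{S_t,k^*(\bW_t)}\bW_{t+1}=\bz_t .
\]
This event depends only on $\bW_0,\dots,\bW_{t+1}$. If it has positive probability given $\bW_0,\dots,\bW_t$, then the inequality in (ii) holds for $\bz_t$. Its conditional probability is therefore at most $(1+1/L)Q(\by_t,\bz_t)$. On $E_t$ we also have $\rho(\bW_t)\le(1+CN^{-3/4})\rho(\by_t)$. Every path in $G$ with the given record and sequence lies in $\bigcap_tE_t$.

An initial state $\bw$ with projection $\by_0$ is determined by $k^*(\bw)$ and by its entries outside $S_0$. We have $w_{k^*(\bw)}\ge M/n$ and $\sum_{j=0}^M1/\max(j,1)\le2+L$. These states therefore have total $\nu$-weight at most $n^2(2+L)^n\nu(\by_0)$.

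Since $\tau\le L$, the contribution of the record to the sum in the lemma is at most
\[
C(2+L)^n\sum_{\by_0,\dots,\by_{\tau-1}}\nu(\by_0)\prod_{t<\tau}\rho(\by_t)Q(\by_t,\bz_t),\qquad\by_\tau=\bv .
\]
Here $\bz_t$ is a fixed translate of $\by_{t+1}$. Sum over $\by_0$ using Lemma~\ref{lem:disc}, apply \eqref{cost}, sum over $\by_1$, and so on. The result is at most
\[
C(2+L)^n(1+C/K)^\tau(K/\gamma)^n\nu(\bv)\le K^C\nu(\bv).
\]
Summing over records completes the proof.
\end{proof}

The theorem now follows from the usual relative entropy argument for Markov chains, with $\nu$ in the role of an invariant measure.

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $f_t(\bw)=\Pr[\bW_t=\bw]/\nu(\bw)$ and $h_t=\E\log f_t(\bW_t)$. We have $f_t\le N^n$ and $\sum_{\bw}\nu(\bw)\le(2+L)^n$. With Jensen's inequality, these give
\begin{equation}\label{range}
-n\log(2+L)\le h_t\le nL .
\end{equation}
For the block starting at time $s$, put
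\[
Z=\frac{f_{s+\tau}(\bW_{s+\tau})}{f_s(\bW_s)}\prod_{s\le t<s+\tau}\rho(\bW_t).
\]
Lemma~\ref{lem:block} gives $\E[Z\mathbf 1_G]\le K^C\sum_{\bv}f_{s+\tau}(\bv)\nu(\bv)=K^C$. We also have the crude bound $\E Z\le N^n2^\tau(2+L)^n\le N^C$. For any event $B$ of positive probability, Jensen's inequality gives
\[
\E[\mathbf 1_B\log Z]\le\Pr[B]\log\frac{\E[Z\mathbf 1_B]}{\Pr[B]}.
\]
Applying this to $G$ and to $G^c$, we obtain $\E\log Z\le C\log K+CL\Pr[G^c]+\log2$. Since $\log\rho\ge cH$, it follows that
\[
c\sum_{s\le t<s+\tau}\E H(\bW_t/M)\le h_s-h_{s+\tau}+C\log K .
\]
Sum over $\lceil T/\tau\rceil$ consecutive blocks and use \eqref{range}. For $T\ge L^2$ we get
\[
\frac1T\sum_{t<T}\E H(\bW_t/M)\le\frac{CL}T+\frac{C\log K}L\le\frac{C\log K}L .
\]
Finally, $\E H(\bp_{t+1})\le\E H(\bW_t/M)+2\mu$, where $\mu\le K/N\le1/L$, and the term $H(\bp_0)$ contributes at most $1/T$.
\end{proof}

\subsection{Lower bounds}

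Mutation alone gives $\bar H\ge\mu/2$, since two distinct offspring differ with probability at least $\mu$. In proving lower bounds we may thus assume that $\mu$ is smaller than a fixed constant. If $N\mu\ge1$, this also makes $N$ large. We first show that the denominator $\log N$ is correct whenever no type is dominant.

\begin{thm}\label{thm:low}
If no type is dominant and $N\mu\ge1$, then $\bar H(N,\mu)\ge c/\log N$.
\end{thm}

\begin{proof}
For each $j$, choose a type $i(j)$ that beats it. Suppose that $j$ rules at time $t$, in the sense of the proof of Thm.~\ref{thm:log}. Let $Y$ and $Y'$ be the counts of type $i(j)$ at times $t$ and $t+1$, and let $m$ be the conditional mean of $Y'$. By \eqref{invade} and \eqref{mom2}, we have $m\ge c$, $m-Y\ge cm$ and $\operatorname{Var}Y'\le Cm$.

For $b\ge1$, put $u=(Y'-m)/(m+b)$. Then $1+u\ge b/(m+b)$ and $\log(1+u)\ge u-u^2/(1+u)$. Hence
\[
\E\Big[\log\frac{Y'+b}{Y+b}\,\Big|\,\bX_t\Big]\ge\frac{m-Y}{m+b}-\frac{Cm}{b(m+b)}\ge c ,
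\]
provided $b$ is a sufficiently large constant.

Define $\Psi=\log(X_{i(j)}+b)$ if some $j$ rules, and $\Psi=0$ otherwise. Then $0\le\Psi\le CL$. Let $q$ be the stationary probability that no type rules. By \eqref{mom2} and Chebyshev's inequality, one ruler is directly followed by another with probability at most $C/N$. The stationary mean increment of $\Psi$ is zero, so
\[
0\ge c(1-q)-CL(q+C/N).
\]
Thus $q\ge c/L$, and $\bar H\ge\alpha q/4$.
\end{proof}

The term $\log(N\mu)$ in Thm.~\ref{thm:main} is also necessary. Consider the \emph{nested game}, whose nine types $(g,r)\in\mathbb Z_3\times\mathbb Z_3$ form three groups indexed by $g$. Every type in group $g+1$ beats every type in group $g$, the type $(g,r+1)$ beats $(g,r)$, and $|a_{ij}|=1/2$ for all $i\ne j$. For $\theta=1$, this corresponds to payoffs of $3$ for the stronger type and $1$ for the weaker.

\begin{thm}\label{thm:sharp}
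There is an absolute constant $c>0$ such that, in the nested game with $0<\mu\le1/2$:
\begin{itemize}
\item[(a)] $\bar H(N,\mu)\ge c\log(N\mu)/\log N$ whenever $N\mu\ge(\log N)^6$;
\item[(b)] for $N=\infty$, every orbit has $\liminf_{T\to\infty}T^{-1}\sum_{t<T}H(\bp_t)\ge c$.
\end{itemize}
\end{thm}

The reason is that a group which has been driven down consists of recent mutants and their descendants, in nearly equal shares. When it next takes over, it arrives close to its own mixed fixed point and is slow to leave.

\begin{proof}
We may assume that $\epsilon$ is small; in (b) this is because $H(F(\bp))\ge\mu$. Put $\ell=\log(1/\epsilon)$, let $0\le\eta\le\ell^{-2}$, and set $\Lambda=\min\{\ell,\log(1/\eta)\}$. Note that $\Lambda$ is large. We claim that any sequence of states with
\begin{equation}\label{pseudo}
p_{i,t}\ge\epsilon/18,\qquad|p_{i,t+1}-F_i(\bp_t)|\le\eta F_i(\bp_t)\qquad(0\le t\le60\ell)
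\end{equation}
satisfies
\begin{equation}\label{claim}
\Sigma:=\sum_{0\le t\le60\ell}H(\bp_t)\ge c_0\Lambda
\end{equation}
for a small absolute constant $c_0>0$. Suppose instead that $\Sigma<c_0\Lambda$.

Let $P_g$ be the proportion of group $g$, and put
\[
\bar D_g=1+\tfrac12(P_{g-1}-P_{g+1}),\qquad
\phi_g=\frac{(1-\epsilon)P_g\bar D_g}{(1-\epsilon)P_g\bar D_g+\epsilon/3}\le1 .
\]
By \eqref{pseudo}, we have $\epsilon/6\le P_g\le1$, each $P_g$ grows by a factor of at most $4$ per period, and
\begin{equation}\label{group}
\log P_{g,t+1}-\log P_{g,t}=\log\bar D_{g,t}-\log\phi_{g,t}+O(\ell^{-2}).
\end{equation}
A \emph{spell} of $g$ is a maximal interval of times in $[0,60\ell]$ on which $P_g\le1/2$. During a spell, $H\ge2P_g(1-P_g)\ge P_g$.

\emph{Step 1: spells last at most $30\ell$ periods.} During a spell of $g$, the vector of group proportions is within $CH$ of vertex $g-1$ or vertex $g+1$. At these vertices, $\bar D_g\bar D_{g-1}^2$ equals $3/2$ and $9/8$ respectively. By \eqref{group}, the quantity $\log(P_gP_{g-1}^2)$ increases by at least $\log(9/8)-CH-O(\ell^{-2})$ per period. Its range has length at most $3\log(6/\epsilon)$, and $3/\log(9/8)<26$. The assertion follows for small $c_0$.

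\emph{Step 2: some spell replaces a group by mutants.} At every vertex $\bar D_0\bar D_1\bar D_2=3/4$, so $\sum_g\log\bar D_g\le\log(3/4)+CH$. Summing \eqref{group} gives
\[
-\sum_g\sum_{t<20\ell}\log\phi_{g,t}\ge20\ell\log\tfrac43-3\log(6/\epsilon)-C\Sigma-1\ge\tfrac52\ell .
\]
The terms with $P_{g,t}>\sqrt\epsilon$ contribute $O(\ell\sqrt\epsilon)$. Times with $P_{g,t}\le\sqrt\epsilon$ that lie in different spells of $g$ are at least $\ell/3$ apart, by the bound on growth. The remaining terms therefore fall into at most $3\cdot61$ spells. One of these, belonging to a group $g$ which we now fix, has $\prod_t\phi_{g,t}\le e^{-\ell/100}$ and contains a time at which $P_g\le\sqrt\epsilon$. By Step 1, the first time $t_1$ after this spell satisfies $t_1\le51\ell$ and $P_{g,t_1}>1/2$.

\emph{Step 3: the group returns balanced, while the group that beats it is rare.} Let $\xi=\max_{r,r'}|p_{(g,r)}-p_{(g,r')}|/P_g\le1$. We have
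\[
V_{(g,r)}=p_{(g,r)}\big[\bar D_g+\tfrac12(p_{(g,r-1)}-p_{(g,r+1)})\big].
\]
Since $\bar D_g\ge1/2$, these three numbers differ by at most $\xi P_g\bar D_g(1+P_g)$. Mutation adds the same amount to each, so \eqref{pseudo} gives
\begin{equation}\label{bal}
\xi_{t+1}\le\phi_{g,t}(1+P_{g,t})\,\xi_t+2\eta .
\end{equation}
Over the spell $\sum_tP_{g,t}\le\Sigma$. Hence $\xi_{t_1}\le e^\Sigma(e^{-\ell/100}+C\eta\ell)$.

Next, $\bar D_g\bar D_{g+1}\le e^{P_g}$, so the product $\zeta=P_gP_{g+1}$ satisfies
\[
\zeta_{t+1}\le(1+\eta)^2(e^{P_{g,t}}\zeta_t+C\epsilon).
\]
Starting from the time at which $P_g\le\sqrt\epsilon$, we obtain $P_{g+1,t_1}\le2\zeta_{t_1}\le Ce^\Sigma\sqrt\epsilon$. As $\eta\ell\le\sqrt\eta$, both $\xi_{t_1}$ and $P_{g+1,t_1}$ are at most $e^{-\Lambda/200}$ for small $c_0$.

\emph{Step 4: the population stays mixed.} By \eqref{bal} and the bound on growth, $\xi$ and $P_{g+1}$ stay below $e^{-\Lambda/400}$ for the next $\Lambda/600$ periods. In each of these periods $P_g$ loses at most a fraction $\eta+\epsilon+e^{-\Lambda/400}$ of its value, so it stays above $2/5$. All three types of the group then have proportion at least $1/10$, and $H\ge1/5$. Thus $\Sigma\ge\Lambda/3000$. For small $c_0$ this is a contradiction, which proves \eqref{claim}.

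Part (b) follows by applying \eqref{claim}, with $\eta=0$, to successive stretches of the orbit from time $1$ onwards. For (a), take $\eta=(N\mu)^{-1/3}$. Since $\ell\le L$, we have $\eta\le L^{-2}\le\ell^{-2}$. By \eqref{mom2} and Chebyshev's inequality, a step violates the second condition in \eqref{pseudo} with probability at most $C/(\eta^2N\mu)=C\eta$. The first condition follows from the second at the preceding step. The stationary chain thus satisfies \eqref{pseudo} with probability at least $1-C\eta\ell\ge1/2$. Therefore $\bar H\ge c\Lambda/\ell\ge c\log(N\mu)/L$.
\end{proof}

Together, Thms.~\ref{thm:main} and \ref{thm:sharp} locate the threshold.

\begin{cor}
Let $\mu_N\in(0,1/2]$. Then $\bar H(N,\mu_N)\to0$ as $N\to\infty$ for every game, with any number of types, if and only if
\[
\frac{\log(2+N\mu_N)}{\log N}\to0 .
\]
\end{cor}

\begin{proof}
Sufficiency follows from Thm.~\ref{thm:main}. If the condition fails, then $N\mu_N\ge N^\delta$ along a subsequence, for some $\delta>0$. By Thm.~\ref{thm:sharp}(a), the nested game has $\bar H\ge c\delta$ for large $N$ in this subsequence.
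\end{proof}

\section{Conclusions}\label{sec:conc}
\subsection{Review}

The succession of nearly pure states found by Veller and Rajpaul is a general feature of purely competitive dynamics. In an infinite population without mutations, for any game without ties, almost every orbit is appreciably mixed in only $O(\log T)$ of its first $T$ periods. Intransitivity ensures that the ruling type keeps changing, but it does not keep several types common at once.

In a finite population with finite $\theta$, the greatest order of diversity that a fixed game can maintain is $\log(N\mu)/\log N$, throughout the range $N\mu\ge(\log N)^6$. If $N\mu$ lies between $1$ and any fixed power of $\log N$, every game without a dominant type has $\bar H=(\log N)^{-1+o(1)}$, by Thms.~\ref{thm:main} and \ref{thm:low}. Mutation rates that keep a neutral population diverse are thus too low here.

On the other hand, Thms.~\ref{thm:log} and \ref{thm:sharp}(b) give an extreme form of the sensitivity to mutation observed in Ref.~\cite{VR}. In the nested game with an infinite population, the time-averaged diversity is zero at $\mu=0$ for almost every initial state, yet exceeds a fixed constant for every $0<\mu\le1/2$.

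The proofs of Thms.~\ref{thm:log}(a) and \ref{thm:main} treat one period at a time and use only \eqref{ab}. Their bounds on cumulative diversity therefore also hold for any prescribed sequence of games with common $\alpha$ and $\beta$.

\subsection{Possibilities for future study}

For $1\le N\mu<(\log N)^6$, our upper and lower bounds differ by a factor of order $\log\log N$. We have not determined which is the true worst case.

The nested game relies on an exact symmetry: mutation supplies the types of each group in their equilibrium proportions. We do not know whether the term $\log(N\mu)$ is needed for a generic game. It is possible that, for almost every game, diversity vanishes as $\mu\to0$ uniformly in $N$.

Finally, for $\theta=\infty$ we have proved only an upper bound, and only for an infinite population without mutations. Residence times can grow faster than geometrically in that case, so the cumulative diversity may be much smaller than $\log T$.

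\end{document}
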